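# The limits of auxiliary information about the error distribution in heteroscedastic nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much smoothness of the regression and scale functions can be replaced by finitely many restrictions $E[g(\varepsilon)]=0$ when the error distribution is to be estimated at rate $n^{-1/2}$. The results are minimax over small neighbourhoods of a smooth, positive error density $f_0$ whose derivatives decay fast enough. For Hölder classes of any order and dimension $d$, a rank condition on $g$ is necessary and sufficient. Apart from boundary cases we also obtain the exact efficiency bound.

If both functions have smoothness $s$, some finite set of restrictions gives the rate $n^{-1/2}$ if and only if $s\ge d/(2r)$. Here $r$ is the least order of a differential equation of a specified form solved by $f_0$. Near normal and Student's $t$ densities no finite information lowers the threshold $d/4$. It can be lowered to every $s>0$ if and only if $f_0$ solves no homogeneous linear differential equation with polynomial coefficients.

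Short title: Limits of auxiliary information

AMS Classification: 62G08, 62G20, 62C20

Keywords and Phrases: auxiliary information, error distribution, holonomic function, minimax lower bound, Pearson family

## 1 Introduction

Consider independent observations from the model

$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i\qquad(i=1,\dots,n),\tag{1.1}$$

where $X_i\in[0,1]^d$ and the errors are independent of the design, with mean zero, variance one and distribution function $F$. For smooth $m$ and $\sigma$ the empirical distribution function of the residuals is $\sqrt n$-consistent. See Akritas and Van Keilegom (2001), Neumeyer and Van Keilegom (2010) for multivariate designs, and Chown (2016) for efficiency.

Kiwitt, Nagel and Neumeyer (2005) assumed in addition that $E[g(\varepsilon_1)]=0$ for a known function $g$, expressing for instance known moments or quantiles. They reweighted the residuals by empirical likelihood, following Qin and Lawless (1994). For $d=1$ and twice differentiable $m$ and $\sigma$ they found that the information changes the asymptotic variance and can also remove smoothing bias. For normal errors the leading bias disappears. Their other examples are Student's $t$ and the double exponential (Gumbel) distribution.

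Since smoothness is needed to control bias, we ask how far this effect can be pushed when any finite set of restrictions and any estimator are allowed. We answer the question locally, in neighbourhoods of a smooth positive density $f_0$ with the tail behaviour specified in section 2. Suppose for the moment that $m$ and $\sigma$ both have Hölder smoothness $s$. Without additional information, the rate $n^{-1/2}$ is attainable exactly when $s\ge d/4$. With it, the following holds.

- No finite information lowers this threshold if $f_0$ is normal or of Pearson type IV, which includes Student's $t$. These are the only such densities.
- In general the best attainable threshold is $d/(2r)$, where $r\in\{2,3,\dots,\infty\}$ is a differential order of $f_0$. Every value of $r$ occurs, and $r=\infty$ exactly when $f_0$ is not holonomic. The Gumbel density is an example.
- Whenever finitely many restrictions suffice, we find the exact number needed. Known quantiles achieve this number.

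The theorems allow different smoothness for $m$ and $\sigma$. Except in boundary cases they also give the optimal asymptotic variance.

The threshold $d/4$ is familiar from variance estimation; see Wang, Brown, Cai and Levine (2008), Shen, Gao, Witten and Han (2020), and Aronow and Lopatto (2026). We borrow from this literature moment matching priors, the decomposition of the design into connected components, and local interpolation.

The closest precedent for an obstruction tied to the error law is the Gaussian barrier in partially linear models, due to Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025). In our problem an unknown scale function produces an infinite hierarchy of barriers. The link between holonomic densities and polynomial Stein operators is described by Azmoodeh, Gasbarra and Gaunt (2022).

Our estimator uses the Bhattacharyya basis, as do Waterman and Lindsay (1996) and Bonhomme, Jochmans and Weidner (2024) for parametric likelihoods. It also uses $U$-statistic corrections in the spirit of Robins, Li, Tchetgen and van der Vaart (2008). We know of no earlier work that determines the smoothness needed to estimate $F$ under auxiliary restrictions.

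Section 2 lists the assumptions, section 3 states the results, and section 4 treats examples. All proofs are in the appendices.

## 2 Model and assumptions

Fix $\alpha,\beta>0$ and $C_0\ge2$.

**(M1)** The design density lies between $1/C_0$ and $C_0$ on $[0,1]^d$. The functions $m$ and $\sigma$ have Hölder norms of orders $\alpha$ and $\beta$, respectively, at most $C_0$, and $\sigma\ge1/C_0$.

For an integer order $s$, this means that derivatives of order $s-1$ are Lipschitz. Fix $p>5$ and put

$$\langle y\rangle=(1+y^2)^{1/2},\qquad \omega(y)=\langle y\rangle^{-p},\qquad \|v\|_J=\max_{0\le j\le J}\sup_y\langle y\rangle^{p+j}|v^{(j)}(y)|.$$

Let $\mathcal S$ be the space of smooth functions $v$ with $\|v\|_J<\infty$ for every $J$.

**(M2)** The reference density $f_0$ is positive everywhere and belongs to $\mathcal S$.

The information consists of the two model restrictions and $k\ge0$ additional ones.

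**(A)** The function $g(y)=(y,\,y^2-1,\,g_3(y),\dots,g_{k+2}(y))^T$ is known and measurable. It satisfies $\int gf_0=0$ and $|g(y)|\le C\langle y\rangle^q$ for some $2\le q<(p-1)/2$.

**(S)** The matrix $\Sigma(f)=\int gg^Tf$ is positive definite at $f=f_0$.

**Example 2.1** The standardized normal and Gumbel densities satisfy (M2) for every $p$, so any $g$ of polynomial growth can be accommodated. A standardized $t$ density with $\kappa>4$ degrees of freedom satisfies (M2) for $5<p\le\kappa+1$. A known quantile corresponds to a component $I\{y\le a\}-F_0(a)$.

For an integer $J\ge0$ and $\varrho>0$ let

$$\mathcal F(J,\varrho)=\Big\{f\text{ a probability density}:\ \int gf=0,\ \|f-f_0\|_J\le\varrho\Big\}.$$

Let $\mathcal P(J,\varrho)$ consist of all models (1.1) satisfying (M1) with error density in $\mathcal F(J,\varrho)$. We call $g$ *adequate* if, for some $J$ and $\varrho$, there are estimators $T_n$ with

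$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P(J,\varrho)}P\big(\sqrt n\|T_n-F\|_\infty>C\big)=0.\tag{2.1}$$

The estimators may depend on the class $\mathcal P(J,\varrho)$.

For $\nu=(i,j)\in\mathbb N_0^2$ write $|\nu|=i+j$ and $w(\nu)=i\alpha+j\beta$, and define

$$D_\nu f(y)=\frac{(-1)^{i+j}}{i!\,j!}\,\frac{d^{i+j}}{dy^{i+j}}\big(y^jf(y)\big).$$

This is the coefficient of $a^ib^j$ in the Taylor expansion of the density of $a+(1+b)\varepsilon$. The relevant indices and the associated $(k+2)\times|\Lambda|$ matrix are

$$\Lambda=\{(1,0),(0,1)\}\cup\{\nu:|\nu|\ge2,\ w(\nu)<d/2\},\qquad \Gamma(f)=\Big(\int g\,D_\lambda f\Big)_{\lambda\in\Lambda}.$$

For $\theta\in\mathbb R^\Lambda$ put $L_\theta=\sum_{\lambda\in\Lambda}\theta_\lambda D_\lambda$.

## 3 Main asymptotic results

Assumptions (M1), (M2), (A) and (S) are in force throughout.

**Theorem 3.1** *The function $g$ is adequate if and only if $\operatorname{rank}\Gamma(f_0)=|\Lambda|$. If the rank is smaller, there is $\eta=\eta(\alpha,\beta,d)>0$ such that, for all $J$ and $\varrho$,*

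$$\liminf_{n\to\infty}\inf_{T_n}\sup_{P\in\mathcal P(J,\varrho)}P\big(\|T_n-F\|_\infty\ge n^{-1/2+\eta}\big)\ge\frac12.\tag{3.1}$$

*This remains true if the design is known to be uniform.*

To describe the best variance, suppose that $\Gamma=\Gamma(f)$ has full column rank and that $\Sigma=\Sigma(f)$ is positive definite. Define

$$U(y)=\int_{-\infty}^ygf,\qquad A(y)=\Big(\int_{-\infty}^yD_\lambda f\Big)_{\lambda\in\Lambda},\qquad B(y)=\Gamma^T\Sigma^{-1}U(y)-A(y),$$

and

$$\begin{aligned}V_f(y)&=\min\big\{\operatorname{Var}_f\big(I\{\varepsilon\le y\}-c^Tg(\varepsilon)\big):\ \Gamma^Tc=A(y)\big\}\\&=F(y)(1-F(y))-U(y)^T\Sigma^{-1}U(y)+B(y)^T(\Gamma^T\Sigma^{-1}\Gamma)^{-1}B(y).\end{aligned}\tag{3.2}$$

The second line follows by Lagrange multipliers. The minimizer is $c_f=\Sigma^{-1}(U(y)-\Gamma\theta_f)$, where $\theta_f=(\Gamma^T\Sigma^{-1}\Gamma)^{-1}B(y)$. The function $H_f=I\{\cdot\le y\}-F(y)-c_f^Tg$ therefore satisfies

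$$\int H_f^2f=V_f(y),\qquad \int gH_ff=\Gamma\theta_f,\qquad \int H_fD_\lambda f=0\quad(\lambda\in\Lambda).\tag{3.3}$$

**Theorem 3.2** *Let $g$ be adequate, fix $y\in\mathbb R$, and let $Z$ be standard normal.*

*(i) For all $J,\varrho$ and every bounded, continuous, even loss $\ell\ge0$ that is nondecreasing on $[0,\infty)$,*

$$\liminf_{n\to\infty}\inf_{T_n}\sup_{P\in\mathcal P(J,\varrho)}E\,\ell\big(\sqrt n(T_n-F(y))\big)\ge E\,\ell\big(V_{f_0}(y)^{1/2}Z\big).$$

*(ii) Suppose that $w(\nu)\ne d/2$ whenever $|\nu|\ge2$. Then there are $J,\varrho$ and estimators $F_n^*(y)$ such that, for every bounded continuous $\ell$,*

$$\sup_{P\in\mathcal P(J,\varrho)}\Big|E\,\ell\big(\sqrt n(F_n^*(y)-F(y))\big)-E\,\ell\big(V_f(y)^{1/2}Z\big)\Big|\to0.$$

The two parts match, because $V_f(y)\to V_{f_0}(y)$ uniformly over $\mathcal F(J,\varrho)$ as $\varrho\to0$. We now let $g$ range over all functions satisfying (A) and (S), with arbitrary finite $k$.

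**Theorem 3.3** *If the functions $D_\lambda f_0$, $\lambda\in\Lambda$, are linearly dependent, then no $g$ is adequate. If they are independent, the smallest number of additional restrictions in an adequate $g$ is*

$$k^*=\#\{(i,j)\in\mathbb N_0^2:\ i+j\ge2,\ i\alpha+j\beta<d/2\}.$$

*It is attained by knowing $F$ at suitable points $a_1,\dots,a_{k^*}$. If $f_0$ is real analytic, Lebesgue almost every choice of points works.*

In particular, the model restrictions alone are adequate exactly when $\min(\alpha,\beta)\ge d/4$.

Let $r(f_0)$ be the least $r$ for which

$$\sum_{l=1}^r(P_lf_0)^{(l)}=0\quad\text{for some polynomials }P_l,\text{ not all zero, with }\deg P_l\le l.\tag{3.4}$$

Set $r(f_0)=\infty$ if there is no such $r$. A function is *holonomic* if it solves a nontrivial homogeneous linear differential equation with polynomial coefficients.

**Corollary 3.4** *Let $\alpha=\beta=s$. An adequate $g$ exists if and only if*

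$$s\ge\frac{d}{2\,r(f_0)}.$$

*Always $r(f_0)\ge2$, with equality exactly for the normal and Pearson type IV densities (including Student's $t$). Moreover, $r(f_0)=\infty$ if and only if $f_0$ is not holonomic.*

If the scale function is smooth, only one exceptional density remains.

**Corollary 3.5** *Let $\beta\ge d/2$ and $\alpha<d/4$. If $f_0$ is normal, no $g$ is adequate. For every other $f_0$ an adequate $g$ exists, and the least number of additional restrictions is $\lceil d/(2\alpha)\rceil-2$.*

**Remark 3.6** We do not determine the exact rate in case (3.1), nor the best constant in the boundary cases excluded from Theorem 3.2(ii). Our estimators establish attainability and are not designed for computation.

## 4 Discussion of the asymptotic results

**Example 4.1** Let $d=1$ and $\alpha=\beta=2$, so that $|\Lambda|=2$, and let $g$ be smooth. The entries of $B(y)$ are

$$B_{(1,0)}=f(y)+U(y)^T\Sigma^{-1}E[g'(\varepsilon)],\qquad B_{(0,1)}=yf(y)+U(y)^T\Sigma^{-1}E[\varepsilon g'(\varepsilon)].$$

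These are the two bias coefficients in Theorem 4.2 of Kiwitt, Nagel and Neumeyer (2005). Their influence function can be written as

$$I\{\varepsilon\le y\}-F(y)-U(y)^T\Sigma^{-1}g(\varepsilon)+B_{(1,0)}\varepsilon+\tfrac12B_{(0,1)}(\varepsilon^2-1).$$

It corresponds to one feasible vector $c$ in (3.2), so its variance is optimal exactly when that vector equals $c_f$. As $\alpha$ and $\beta$ decrease, each lattice point entering $\Lambda$ adds one constraint to (3.2). The variance bound is thus a step function of the smoothness until the rank condition fails.

**Example 4.2** The standard normal density satisfies $D_{(0,1)}f_0=2D_{(2,0)}f_0$. At this density a small random shift has the same first order effect as an increase in scale. No restriction can tell the two apart. The proof of (3.1) finds a nearby density at which the given restrictions still cannot tell them apart, although their effects on $F$ differ. Hence for $\alpha<d/4$ no finite information is adequate, however smooth $\sigma$ is. The law with the most complete bias cancellation in Kiwitt, Nagel and Neumeyer (2005) is therefore a least favourable one for the present question.

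**Example 4.3** Suppose $\mathcal M(t)=\int e^{ty}f_0(y)\,dy$ is finite near zero and extends meromorphically to $\mathbb C$. By Fourier transformation and analytic continuation, a finite relation $\sum_{\nu\ne0}\theta_\nu D_\nu f_0=0$ is equivalent to

$$\sum_jt^jR_j(t)\mathcal M^{(j)}(t)=0,\qquad R_j(t)=\sum_i\frac{\theta_{(i,j)}t^i}{i!\,j!}.\tag{4.1}$$

In a nontrivial relation, the largest $j$ with $R_j\ne0$ is at least one. Comparing pole orders shows that this $R_j$ vanishes at every pole of $\mathcal M$.

For the Gumbel density, $\mathcal M$ is an exponential times a gamma function and has infinitely many poles. Thus $r(f_0)=\infty$. For $\alpha=\beta=s$ in $[d/6,d/4)$, $[d/8,d/6)$ and $[d/10,d/8)$, exactly $3$, $7$ and $12$ additional restrictions are needed. Almost any quantiles will do.

**Example 4.4** Let $f_0$ be the standardized density of the sum of a normal variable and $R\ge1$ exponential variables with distinct rates, all independent. Then

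$$\mathcal M'(t)/\mathcal M(t)=c_0+c_1t+\sum_{l=1}^R(t_l-t)^{-1}$$

with $c_1>0$ and distinct $t_l>0$. Taking $R_1=\prod_l(t_l-t)$ and $R_0=-tR_1\mathcal M'/\mathcal M$ in (4.1) gives a relation of order $R+2$.

In a relation of order at most $R+1$, the leading $R_j$ has $R$ zeros and degree at most $R+1-j$. So $j=1$ and $R_1$ is a multiple of $\prod_l(t_l-t)$. This forces $\deg R_0=R+2$, a contradiction. Hence $r(f_0)=R+2$, and all the thresholds $d/4,d/6,d/8,\dots$ occur.

## A Appendix: Auxiliary results

For $u=(a,b)$ with $|u|=\max(|a|,|b|)\le1/2$, put $u^{(i,j)}=a^ib^j$ and $f_u(y)=(1+b)^{-1}f((y-a)/(1+b))$.

By Leibniz' rule, $D_{(i,j)}f$ is a linear combination of the functions $y^lf^{(i+l)}(y)$, $0\le l\le j$. Hence $\|D_\nu f\|_J\le C\|f\|_{J+|\nu|}$. Also, $\int D_\nu f=0$ for $\nu\ne0$.

**Lemma A.1** *For $N\ge1$,*

$$\Big|f_u-\sum_{|\nu|<N}u^\nu D_\nu f\Big|\le C\|f\|_N|u|^N\omega.$$

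**Proof.** Differentiating $\int\psi f_u=\int\psi(a+(1+b)t)f(t)\,dt$ for $\psi\in C_c^\infty$ identifies the Taylor coefficients. With $z=(y-a)/(1+b)$, the derivative $\partial_a^i\partial_b^jf_u(y)$ is a combination of the terms $z^lf^{(i+l)}(z)$, $l\le j$, with bounded coefficients. Since $\langle z\rangle\asymp\langle y\rangle$, Taylor's theorem gives the bound. □

**Lemma A.2** *For all $\theta\in\mathbb R^\Lambda$, $J$ and $\varrho>0$ there is a density $\bar f\in\mathcal S$ with*

$$\|\bar f-f_0\|_J<\varrho,\qquad \inf\bar f/\omega>0,\qquad \int g\bar f=0,\qquad \int gL_\theta\bar f=\int gL_\theta f_0.$$

*If $\theta\neq0$, it can be chosen with $L_\theta\bar f\ne0$.*

**Proof.** Consider the linear map $Tv=(\int v,\int gv,\int gL_\theta v)$ on $\mathcal S$. By smooth truncation and dominated convergence, $T(C_c^\infty)$ is dense in $T(\mathcal S)$. Both spaces are finite dimensional, so they coincide. Choose $v_0\in C_c^\infty$ with $T(\omega-v_0)=0$. For small $t>0$ we have $f_0-tv_0\ge0$, so $f_0+t(\omega-v_0)$ has the four displayed properties.

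If $\theta\ne0$, the leading coefficient of the differential operator $L_\theta$ is a nonzero polynomial. Let $I$ be an open interval on which it has no zero. By uniqueness for initial value problems, $L_\theta$ is injective on $C_c^\infty(I)$. This space is infinite dimensional, so it contains $v_1$ with $Tv_1=0$ and $L_\theta v_1\ne0$. For small $t$, at least one of $f_0+t(\omega-v_0)$ and $f_0+t(\omega-v_0+v_1)$ has all the required properties. □

Define

$$\Psi=\big\{\langle\cdot\rangle^qI\{\cdot\le y\}:y\in\mathbb R\big\},\qquad e(f,\tilde f)=\sup_{\psi\in\Psi}\Big|\int\psi(f-\tilde f)\Big|.$$

Integration by parts gives $\|F-\tilde F\|_\infty\le3e(f,\tilde f)$.

**Lemma A.3** *Let $J\ge N\ge1$ and $\vartheta=N/(J+1)$. For $f,\tilde f\in\mathcal F(J,\varrho)$ and $|\nu|<N$,*

$$\int\langle y\rangle^q|D_\nu(f-\tilde f)(y)|\,dy\le C\,e(f,\tilde f)^{1-\vartheta}.$$

**Proof.** Put $v=f-\tilde f$ and $e=e(f,\tilde f)$. Fix $y$ and define

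$$R(x)=\int_y^{y+\langle y\rangle x/2}\langle t\rangle^qv(t)\,dt,\qquad |x|\le1.$$

On the range of integration $\langle t\rangle\asymp\langle y\rangle$. Thus $\|R\|_\infty\le2e$ and $\|R\|_{C^{J+1}}\le C\langle y\rangle^{q+1-p}$. The Landau–Kolmogorov inequality on $[-1,1]$,

$$\|R\|_{C^N}\le C\|R\|_\infty^{1-\vartheta}\|R\|_{C^{J+1}}^{\vartheta},$$

gives

$$|v^{(l)}(y)|\le Ce^{1-\vartheta}\langle y\rangle^{-q-1-l-\vartheta(p-q-1)}\qquad(l<N).$$

The integrand in the lemma is therefore at most $Ce^{1-\vartheta}\langle y\rangle^{-1-\vartheta(p-q-1)}$, which is integrable. □

## B Appendix: Proofs of the lower bounds

In this appendix the design is uniform. Let $\mathbb P_n(\Pi,f)$ be the law of the sample when $(m,\sigma)$ is drawn from a prior $\Pi$ and the errors have density $f$. Both lower bounds rest on the fact that a change of prior can imitate any perturbation $L_\theta f$ of the error density.

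**Proposition B.1** *There is $\eta=\eta(\alpha,\beta,d)>0$ with the following property. Fix $\theta\in\mathbb R^\Lambda$. For large $n$ and $|\tau|\le n^{-1/2+2\eta}$ there are priors $\Pi_{n,\tau}$, supported on pairs satisfying (M1), such that*

$$\big\|\mathbb P_n(\Pi_{n,\tau_n},f_n)-\mathbb P_n(\Pi_{n,0},f_n+\tau_nL_\theta f_n)\big\|_{TV}\to0$$

*whenever $|\tau_n|\le n^{-1/2+2\eta}$ and the densities $f_n$ satisfy $\inf_n\inf f_n/\omega>0$ and $\sup_n\|f_n\|_J<\infty$ for every $J$.*

**Proof.** Write $f=f_n$, $\tau=\tau_n$ and $L=L_\theta$, and set $\theta_\nu=0$ for $\nu\notin\Lambda$.

*Step 1: scales.* Let $\gamma=\min(\alpha,\beta,1)$. Choose $\eta>0$ so small that $\eta<1/8$, $2\eta<\gamma/d$, and

$$w(\lambda)(1+5\eta)/d<1/2-2\eta\qquad\text{for all }\lambda\in\Lambda\text{ with }|\lambda|\ge2.$$

Put $h=n^{-(1+5\eta)/d}$ and $\zeta=h^\gamma+n^{-1/2+2\eta}$. Then $n^{2\eta}\zeta\to0$, and $\tau h^{-w(\lambda)}\to0$ for these $\lambda$. Fix $N>\max_\Lambda|\lambda|$ with $\zeta^N=O(1/n)$. Since $|Lf|\le C\omega$ and $\int Lf=0$, the function $f+\tau Lf$ is a density for large $n$.

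*Step 2: a bump with constant power sums.* Take integers $r_0>\max(\alpha,\beta)$ and $M>Nr_0$, and define

$$\varphi(x)=c_\varphi\prod_{l=1}^d\cos^{2r_0}(\pi x_l/M)\,I\{|x_l|\le M/2\}.$$

This function is $C^{2r_0-1}$. For $1\le r\le N$, the function $\cos^{2r_0r}(\pi x/M)$ is a trigonometric polynomial of period $M$ and degree less than $M$. Summing it over $M$ consecutive integer translates removes all nonconstant terms. Hence

$$\sum_{z\in\mathbb Z^d}\varphi(x-z)^r=s_r>0\qquad\text{for all }x,\quad1\le r\le N.\tag{B.1}$$

*Step 3: the priors.* Let $G_0$ be the uniform law on $[-1,1]^2$. Choose a centered law $G_\tau$ on this square with joint cumulants

$$\kappa_\nu(G_\tau)=\kappa_\nu(G_0)+\frac{\tau\theta_\nu}{s_{|\nu|}h^{w(\nu)}},\qquad2\le|\nu|<N.$$

Such a law exists for large $n$. Indeed, the prescribed moments of order less than $N$ tend to those of $G_0$. The map from polynomials of degree less than $N$ to their moments of these orders on the square is a linear isomorphism. So $G_\tau$ can be given a density equal to $1/4$ plus a uniformly small polynomial.

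Let $(\xi_z,\xi_z')$, $z\in\mathbb Z^d$, be independent with law $G_\tau$, and put

$$a(x)=\tau\theta_{(1,0)}+h^\alpha\sum_z\xi_z\varphi(x/h-z),\qquad b(x)=\tau\theta_{(0,1)}+h^\beta\sum_z\xi_z'\varphi(x/h-z).$$

Let $\Pi_{n,\tau}$ be the law of $(m,\sigma)=(a,1+b)$, with expectation $E_\tau$. The bumps have bounded overlap. Thus (M1) holds for small $c_\varphi>0$ and large $n$, and $u=(a,b)$ satisfies $|u|\le C\zeta$.

Consider a joint cumulant of $i$ values of $a$ and $j$ values of $b$ at points $x_1,\dots,x_{i+j}$, with $\nu=(i,j)$ and $2\le|\nu|<N$. It equals

$$h^{w(\nu)}\kappa_\nu(G_\tau)\sum_z\prod_l\varphi(x_l/h-z).$$

Passing from $0$ to $\tau$ changes it by $O(|\tau|)$. By (B.1), the change is exactly $\tau\theta_\nu$ if the points coincide. The same holds for $|\nu|=1$. All these cumulants are $O(\zeta)$, so the moment–cumulant formula gives

$$(E_\tau-E_0)\,u(x)^\nu=\tau\theta_\nu+O(|\tau|\zeta),\qquad (E_\tau-E_0)\prod_lu(x_l)^{\nu_l}=O(|\tau|),\tag{B.2}$$

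uniformly in the points, whenever the total degree is less than $N$.

*Step 4: comparison of the laws.* Condition on the design, and join two design points if their sup-distance is at most $Mh$. Different connected components involve disjoint sets of amplitudes. Both conditional laws therefore factor over the components.

For a component consisting of one point $x$, Lemma A.1 and (B.2) give

$$E_\tau f_{u(x)}-E_0f_{u(x)}=\tau Lf+O\big((|\tau|\zeta+n^{-1})\omega\big).$$

Lemma A.1 with $N=1$ gives

$$E_0(f+\tau Lf)_{u(x)}-E_0f_{u(x)}=\tau Lf+O(|\tau|\zeta\omega).$$

Both densities are at least $c\omega$. Their squared Hellinger distance is therefore $O((|\tau|\zeta+n^{-1})^2)$.

For a component of size $r\ge2$, expand each factor of $\prod_{l\le r}f_{u(x_l)}(y_l)$ by Lemma A.1. This gives at most $C^r$ terms. Terms of total degree less than $N$ are controlled by (B.2), and all others contain a factor $O(\zeta^N)$. Replacing $f$ by $f+\tau Lf$ changes the product by at most $C^r|\tau|\prod_l\omega(y_l)$. So the two densities differ by at most

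$$C^r(|\tau|+n^{-1})\prod_l\omega(y_l).$$

Both are at least $c^r\prod_l\omega(y_l)$, so their squared Hellinger distance is at most $C^r(|\tau|+n^{-1})^2$.

By counting spanning trees, the expected number of components of size $r\geq 2$ is at most

$$\binom nr r^{r-2}(2Mh)^{d(r-1)}\le n\,C^r(nh^d)^{r-1}.$$

Squared Hellinger distance is subadditive over products, and $nh^d\to0$. Its expectation over the design is thus at most

$$Cn(|\tau|\zeta+n^{-1})^2+Cn^2h^d(|\tau|+n^{-1})^2\le C\big(n^{4\eta}\zeta^2+n^{-\eta}\big)\to0.\qquad\square$$

### Proof of (3.1)

Choose $\theta\ne0$ with $\Gamma(f_0)\theta=0$, and take $\bar f$ from Lemma A.2. Then $\int gL_\theta\bar f=0$ and $L_\theta\bar f\ne0$.

Let $\tau=n^{-1/2+2\eta}$. For large $n$, both $\bar f$ and $\bar f+\tau L_\theta\bar f$ belong to $\mathcal F(J,\varrho)$. Their distribution functions are at distance $c\tau>2n^{-1/2+\eta}$. Any estimator yields a test between the two mixtures of Proposition B.1, by choosing the closer distribution function. The two error probabilities sum to at least $1-o(1)$, which proves (3.1). □

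### Proof of Theorem 3.2(i)

Lemma A.2 with $\theta=0$ provides densities $\bar f\ge c\omega$ that satisfy the restrictions and are arbitrarily close to $f_0$ in any of our norms. By continuity of (3.2), it suffices to prove the bound with $V=V_{\bar f}(y)$ for such a density with $\|\bar f-f_0\|_J<\varrho$. We may assume $V>0$.

Put $H=H_{\bar f}$, $L=L_{\theta_{\bar f}}$ and $v=H\bar f-L\bar f$. By (3.3),

$$\int v=0,\qquad\int gv=0,\qquad\int_{-\infty}^yv=\int Hv=V,\qquad\int\frac{(v+L\bar f)^2}{\bar f}=V.$$

The first two conditions define a closed subspace of finite codimension in $L^2(dy/\bar f)$. So $v$ can be approximated in this space by functions $\tilde v\in C_c^\infty$ that satisfy them.

Fix such a $\tilde v$, and let $\tau=t/\sqrt n$ with $t$ in a finite set. For large $n$ we have $\bar f+\tau\tilde v\in\mathcal F(J,\varrho)$, with target value $\bar F(y)+\tau\int_{-\infty}^y\tilde v$. By Proposition B.1, $\mathbb P_n(\Pi_{n,\tau},\bar f+\tau\tilde v)$ is within $o(1)$ in total variation of $\mathbb P_n(\Pi_{n,0},\tilde f_\tau)$, where

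$$\tilde f_\tau=\bar f+\tau(\tilde v+L\bar f)+\tau^2L\tilde v.$$

The latter law arises from $n$ independent draws from $\tilde f_\tau$ by a randomization that does not depend on $\tau$. The family $(\tilde f_\tau)$ is differentiable in quadratic mean at zero, with information $\mathcal I=\int(\tilde v+L\bar f)^2/\bar f$.

We use the local asymptotic minimax theorem [van der Vaart (1998), Theorem 8.11]. For a target with derivative $\dot\psi$ in such a family, it states that the supremum, over finite sets of $t$, of the lower limit of the maximal risk is at least $E\ell(\dot\psi\,\mathcal I^{-1/2}Z)$. As $\ell$ is bounded, this bound transfers to our model, with $\dot\psi=\int_{-\infty}^y\tilde v$. Letting $\tilde v\to v$ gives $\dot\psi^2/\mathcal I\to V$. □

## C Appendix: Proofs of the upper bounds

Assume that $\operatorname{rank}\Gamma(f_0)=|\Lambda|$. If $\alpha$ or $\beta$ is at least $d/2$, replace it by a number just below $d/2$. This leaves $\Lambda$ unchanged and creates no index of weight $d/2$. We may therefore assume

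$$\Lambda=\{\nu\ne0:w(\nu)<d/2\},\qquad w_*:=\min_{\nu\notin\Lambda,\,\nu\neq0}w(\nu)\ge d/2,$$

with $w_*>d/2$ in the setting of Theorem 3.2(ii).

Put $\gamma=\min(\alpha,\beta,1)$ and $\delta=n^{-\gamma/(17d)}$. Fix $N>\max_\Lambda|\lambda|$ with $\delta^N\le1/n$. Take $J=N^2$, so that $\vartheta=N/(J+1)<1/N$. Choose $\varrho$ so small that $\Sigma^{-1}$ and $\Gamma^+=(\Gamma^T\Gamma)^{-1}\Gamma^T$ are uniformly bounded on $\mathcal F=\mathcal F(J,\varrho)$. All bounds below are uniform over $\mathcal P(J,\varrho)$.

### Residuals

Partition $[0,1]^d$ into coarse cubes of side $1/\lceil n^{1/(8d)}\rceil$. Using only the first $\lceil\sqrt n\rceil$ observations, let $\hat m$ and $\hat\sigma^2$ be the sample mean and variance in each cube.

With probability tending to one, each of the $O(n^{1/8})$ cubes contains at least $cn^{3/8}$ of these points. Fourth moments are bounded. By Chebyshev's inequality and a union bound, with probability tending to one all cube averages of $Y$ and $Y^2$ are within $n^{-1/16}$ of their conditional means. The oscillation of $m$ and $\sigma$ on a cube is $O(n^{-\gamma/(8d)})$. Hence, with probability tending to one,

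$$u=(a,b)=\Big(\frac{m-\hat m}{\hat\sigma},\ \frac\sigma{\hat\sigma}-1\Big)$$

satisfies $|u|\le\delta$, and on each coarse cube $a$ and $b$ have bounded Hölder norms of orders $\alpha$ and $\beta$.

For the remaining observations put $u_i=u(X_i)$ and $\hat\varepsilon_i=(Y_i-\hat m(X_i))/\hat\sigma(X_i)$. Given the first sample and the design, these residuals are independent with densities $f_{u_i}$.

### Good cubes

Choose points in $(0,1)^d$ that are unisolvent for polynomials of degree at most $\lceil\max(\alpha,\beta)\rceil$. Surround them by disjoint boxes so small that any selection of one point per box is unisolvent, with uniformly bounded Lagrange polynomials on $[0,1]^d$.

Let $K\ge4N$. Subdivide the coarse cubes into cubes of side $h$ with $C_1K\le nh^d\le2C_1K$, and copy the boxes into each. Call a cube *good* if each of its boxes contains at least $K$ of the remaining design points and the cube contains at most $C_2K$. For suitable $C_1,C_2$, Chebyshev's inequality shows that a cube is bad with probability at most $C/K$. Let $I$ index the points in good cubes, and let $n'=|I|$. We use two choices of $K$.

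- For Theorem 3.1, $K$ is a large constant. Moving one point changes the number of good cubes by at most two, so this number has variance $O(n)$ by the Efron–Stein inequality. With probability tending to one, at least half of the cubes are good and $n'\ge cn$.
- For Theorem 3.2(ii), $K=\lceil\log n\rceil$. By Cauchy–Schwarz, the expected number of points in bad cubes is $O(nK^{-1/2})$. Hence $n'/n\to1$ in probability.

The quantity $r_n=h^{w_*}+1/n$ is $O(n^{-1/2})$ in the first case and $o(n^{-1/2})$ in the second. From now on we condition on the first sample and the design, on the events just described. Off these events the estimators may be defined arbitrarily where necessary.

### Estimating the moments of $u$

An *array of length $l$* is a function $t(i_1,\dots,i_l)$ that depends only on the design, is bounded by $CK^{1-l}$, and vanishes unless the indices are distinct and belong to one good cube. In particular, $\sum|t|=O(n)$. For nonzero multi-indices $\nu_s$ and components $g_{j_s}$ of $g$, define

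$$\mu(t;\nu_1,\dots,\nu_l)=\frac1{n'}\sum t(i_1,\dots,i_l)\prod_{s=1}^lu_{i_s}^{\nu_s},\qquad S=\frac1{n'}\sum t(i_1,\dots,i_l)\prod_{s=1}^lg_{j_s}(\hat\varepsilon_{i_s}).$$

We call $S$ a *statistic of length $l$*. Put $\mu_\nu=n'^{-1}\sum_{i\in I}u_i^\nu$.

**Lemma C.1** *Every such statistic satisfies $ES=O(\delta)$ and $\operatorname{Var}S=O(1/n)$. If $l\ge2$, then $\operatorname{Var}S=O((\delta^2+K^{-1})/n)$.*

**Proof.** By Lemma A.1 and $\int gf=0$, each factor has mean $O(\delta)$ and bounded variance. Write each factor as its mean plus a centered part, and multiply out.

Consider a term with $r\ge1$ centered factors. After summation over the other indices, it has $O(nK^{r-1})$ summands, with coefficients $O(n^{-1}K^{1-r}\delta^{l-r})$. Summands with different index sets are uncorrelated. The variance of the term is therefore $O(n^{-1}K^{1-r}\delta^{2(l-r)})$. □

**Lemma C.2** *There is a list of statistics $S_1,\dots,S_R$, with $R$ independent of $n$ and arrays not depending on $(m,\sigma,f)$, such that*

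$$\mu_\nu=\sum_{j=1}^R\pi_{\nu j}(f)\,ES_j+O(r_n),\qquad1\le|\nu|<N.$$

*Each $\pi_{\nu j}(f)$ is a fixed polynomial in the entries of $\Gamma^+(f)$ and of $\int gD_{\nu'}f$, $|\nu'|<N$. If $\nu\notin\Lambda$, only statistics of length at least two occur.*

**Proof.** Assign to $\mu(t;\nu_1,\dots,\nu_l)$ the degree $\sum|\nu_s|$, the weight $\sum w(\nu_s)$ and the length $l$. Terms of degree at least $N$ are $O(1/n)$. We rewrite every other term by one of two rules.

*Rule 1: all $\nu_s$ belong to $\Lambda$.* Let $\tilde g_\lambda$ be the $\lambda$-component of $\Gamma^+(f)g$. Since $\Gamma^+\Gamma$ is the identity, Lemma A.1 gives

$$E\tilde g_\lambda(\hat\varepsilon_i)=u_i^\lambda+\sum_{\nu\notin\Lambda,\ 1\le|\nu|<N}u_i^\nu\int\tilde g_\lambda D_\nu f+O(1/n).$$

Every $\nu$ in this sum has $w(\nu)\ge d/2>w(\lambda)$. By independence, the term under consideration equals

$$E\Big[\frac1{n'}\sum t(i_1,\dots,i_l)\prod_s\tilde g_{\nu_s}(\hat\varepsilon_{i_s})\Big]$$

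plus a combination of terms of the same length and strictly larger weight, plus $O(1/n)$. The expression in brackets is a combination of statistics of length $l$. All coefficients have the stated form.

*Rule 2: some $\nu_s$, say $\nu_1$, is not in $\Lambda$.* Then $r=|\nu_1|$ satisfies $2\le r<N$. Write $u^{\nu_1}=v_1\cdots v_r$, where each $v_s$ is $a$ or $b$.

In every good cube fix $K$ disjoint *layers*, each consisting of one design point from each box. Given $(i_1,\dots,i_l)$, discard the fewer than $N$ layers that contain one of these indices. Divide the others into $r$ disjoint groups of at least $K/(2N)$ layers.

Average the Lagrange interpolants at $X_{i_1}$ over the layers in group $s$. This gives weights $W_{sj}=O(1/K)$, supported on that group and depending only on the design and the tuple. They reproduce Taylor polynomials. So $v_s(X_{i_1})-\sum_jW_{sj}v_s(X_j)$ is $O(h^\alpha)$ if $v_s=a$ and $O(h^\beta)$ if $v_s=b$. Consequently

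$$\prod_{s=1}^r\Big(v_s(X_{i_1})-\sum_jW_{sj}v_s(X_j)\Big)=O(h^{w(\nu_1)})=O(r_n).$$

Multiply by $n'^{-1}t(i_1,\dots,i_l)\prod_{s\ge2}u_{i_s}^{\nu_s}$, sum over the tuples, and expand. Three kinds of terms arise.

- The term with no interpolant is the one to be rewritten.
- A term with $1\le r'<r$ interpolants has length $l+r'$, distinct indices, and coefficients $O(K^{1-l-r'})$.
- In the term with $r$ interpolants, $i_1$ no longer appears in the monomial. Summing over its $O(K)$ values gives length $l+r-1>l$ and coefficients $O(K^{2-l-r})$.

In the last two cases the coefficients are arrays of the stated lengths. So, up to $O(r_n)$, the original term is a signed sum of terms with the same weight and degree and strictly larger length.

Each rule strictly increases the pair (weight, length) in lexicographic order. Only finitely many such pairs occur in degree less than $N$, so the rewriting terminates. Length never decreases, and for $\nu\notin\Lambda$ the first step is Rule 2. □

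### Proof of sufficiency in Theorem 3.1

For a candidate $\tilde f\in\mathcal F$ put $\hat\mu_\nu(\tilde f)=\sum_j\pi_{\nu j}(\tilde f)S_j$, and define the observable discrepancy

$$Q_{\tilde f}(\psi)=\frac1{n'}\sum_{i\in I}\psi(\hat\varepsilon_i)-\int\psi\tilde f-\sum_{1\le|\nu|<N}\hat\mu_\nu(\tilde f)\int\psi D_\nu\tilde f.$$

Let $\mathbb G(\psi)=n'^{-1}\sum_{i\in I}(\psi(\hat\varepsilon_i)-E\psi(\hat\varepsilon_i))$. The next two statements hold uniformly over $|\psi|\le C\langle\cdot\rangle^q$.

First, at the true density, Lemma A.1 gives

$$Q_f(\psi)=\mathbb G(\psi)-\sum_{1\le|\nu|<N}\big(\hat\mu_\nu(f)-\mu_\nu\big)\int\psi D_\nu f+O(1/n).\tag{C.1}$$

By Lemmas C.1 and C.2, $\hat\mu_\nu(f)-\mu_\nu=O_P(n^{-1/2})$.

Second, the coefficients $\pi_{\nu j}$ are bounded Lipschitz functions of the integrals $\int gD_{\nu'}f$. Hence Lemma A.3 gives, simultaneously for all $\tilde f\in\mathcal F$,

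$$\Big|Q_{\tilde f}(\psi)-Q_f(\psi)-\int\psi(f-\tilde f)\Big|\le C\Delta\,e(f,\tilde f)^{1-\vartheta},\qquad\Delta=\max_j|S_j|=O_P(\delta).\tag{C.2}$$

Write $\|\cdot\|_\Psi$ for the supremum over $\Psi$. After symmetrization with random signs and ordering of the residuals, $\|\mathbb G\|_\Psi$ becomes a maximum of partial sums. Doob's inequality and $E\langle\hat\varepsilon_i\rangle^{2q}\le C$ give $E\|\mathbb G\|_\Psi=O(n^{-1/2})$. Thus $\|Q_f\|_\Psi=O_P(n^{-1/2})$.

Let $\hat f$ minimize $\|Q_{\tilde f}\|_\Psi$ over $\mathcal F$ up to $1/n$. The space $(\mathcal F,e)$ is separable and the criterion is continuous by (C.2), so $\hat f$ can be chosen measurably from a countable dense set. With $e=e(f,\hat f)$, (C.2) yields

$$e\le2\|Q_f\|_\Psi+n^{-1}+C\Delta e^{1-\vartheta}.$$

Therefore

$$e\le\max\big\{4\|Q_f\|_\Psi+2/n,\ (2C\Delta)^{1/\vartheta}\big\}=O_P(n^{-1/2}),$$

because $\delta^{1/\vartheta}\le\delta^N\le1/n$. The distribution function $\hat F$ of $\hat f$ satisfies (2.1). □

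### Proof of Theorem 3.2(ii)

Take $K=\lceil\log n\rceil$. The preceding proof still gives $e=O_P(n^{-1/2})$. Define

$$F_n^*(y)=\hat F(y)+Q_{\hat f}\big(I\{\cdot\le y\}-c_{\hat f}^Tg\big).$$

At $\tilde f=\hat f$ the bound in (C.2) is $O_P(n^{-1/N-(1-\vartheta)/2})=o_P(n^{-1/2})$. Both $f$ and $\hat f$ satisfy the restrictions, so

$$F_n^*(y)-F(y)=Q_f\big(I\{\cdot\le y\}-c_{\hat f}^Tg\big)+o_P(n^{-1/2}).$$

By Lemma A.3, the values of $U$, $A$ and $\Gamma$ at $\hat f$ differ from those at $f$ by $o_P(1)$. The same holds for $\Sigma$, since for every $T\ge1$

$$\int\langle t\rangle^{2q}|f-\hat f|\,dt\le CT^qe^{1-\vartheta}+CT^{2q+1-p}.$$

Hence $c_{\hat f}-c_f=o_P(1)$. Since $Q_f(g)=O_P(n^{-1/2})$ and $Q_f(1)=0$, we obtain

$$F_n^*(y)-F(y)=Q_f(H_f)+o_P(n^{-1/2}).$$

Apply (C.1) to $H_f$. The terms with $\nu\in\Lambda$ vanish by (3.3). For $\nu\notin\Lambda$ only statistics of length at least two occur, so Lemmas C.1 and C.2 give $\hat\mu_\nu(f)-\mu_\nu=o_P(n^{-1/2})$. Thus

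$$F_n^*(y)-F(y)=\mathbb G(H_f)+o_P(n^{-1/2}).$$

By Lemma A.1, $\operatorname{Var}H_f(\hat\varepsilon_i)=V_f(y)+O(\delta)$. The bounds $|H_f|\le C\langle\cdot\rangle^q$ and $f_{u_i}\le C\omega$ imply Lindeberg's condition. As $n'/n\to1$, the central limit theorem applies along every sequence in $\mathcal P(J,\varrho)$ for which $V_f(y)$ converges. Since $V_f(y)$ is bounded, a subsequence argument gives the uniform statement. □

## D Appendix: Proofs of Theorem 3.3 and the corollaries

### Proof of Theorem 3.3

If $L_\theta f_0=0$ for some $\theta\ne0$, then $\Gamma(f_0)\theta=0$ for every $g$. By Theorem 3.1, no $g$ is adequate.

Suppose now that the functions are independent. Full column rank requires $k+2\ge|\Lambda|$, that is, $k\ge k^*$.

On the columns $(1,0)$ and $(0,1)$, the first two rows of $\Gamma(f_0)$ form the matrix $\operatorname{diag}(1,2)$. Their common kernel $E\subset\mathbb R^\Lambda$ therefore has dimension $k^*$. A component $I\{\cdot\le a\}-F_0(a)$ contributes the row $A(a)^T$.

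If $A(a)^T\theta=0$ for all $a$, then $L_\theta f_0=0$ and so $\theta=0$. Thus these rows span the dual of $E$, and $k^*$ of them form a basis. The resulting $g$ gives full rank. It satisfies (S), because $f_0>0$ and the points are distinct. If $f_0$ is analytic, $\det\Gamma(f_0)$ is a nonzero analytic function of $(a_1,\dots,a_{k^*})$, so its zero set is null. □

### Proof of Corollary 3.4

Relations (3.4) are exactly the linear dependencies among the functions $D_\nu f_0$, $1\le|\nu|\le r$. There is none for $r=1$, by the matrix $\operatorname{diag}(1,2)$ above. For $r\ge2$, the set $\Lambda$ contains the indices of order $r$ if and only if $rs<d/2$. The threshold now follows from Theorem 3.3.

For $r=2$, integration and the decay of $f_0$ turn (3.4) into $(P_2f_0)'+P_1f_0=0$. Here $P_2\ne0$, and

$$f_0'/f_0=-(P_1+P_2')/P_2.$$

The left side is smooth on $\mathbb R$, and the numerator has degree at most one. If $P_2$ had a real zero, the ratio would therefore be constant, which is impossible for a density. So $P_2$ is either constant, giving the normal density, or an irreducible quadratic, giving Pearson type IV. Conversely, these densities satisfy such an equation.

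A relation (3.4) shows that $f_0$ is holonomic. Conversely, any nontrivial equation with polynomial coefficients can be written as $\sum_{l\ge0}(R_lf_0)^{(l)}=0$, with polynomials $R_l$ that are not all zero. Differentiating $1+\max_l\deg R_l$ times gives a relation of the form (3.4). □

### Proof of Corollary 3.5

Here $\Lambda=\{(0,1)\}\cup\{(i,0):1\le i\le\lceil d/(2\alpha)\rceil-1\}$, so $k^*=\lceil d/(2\alpha)\rceil-2$.

Let $\chi$ be the characteristic function of $f_0$. A relation $L_\theta f_0=0$ becomes

$$\theta_{(0,1)}\,t\chi'(t)+R(t)\chi(t)=0,$$

where $R$ is a polynomial with $R(0)=0$. If $\theta_{(0,1)}=0$, then $R=0$ and the relation is trivial. Otherwise $\chi$ is the exponential of a polynomial. By the theorem of Marcinkiewicz (1939), such a polynomial has degree at most two, so $f_0$ is normal. Conversely, Example 4.2 gives a relation for the normal density. Theorem 3.3 completes the proof. □

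## E References

M. Akritas and I. Van Keilegom (2001). *Nonparametric estimation of the residual distribution.* Scand. J. Statist. 28, 549–567.

P. M. Aronow and P. Lopatto (2026). *Nearly-minimax variance estimation under rough random design.* arXiv:2607.13170.

E. Azmoodeh, D. Gasbarra and R. E. Gaunt (2022). *Polynomial Stein operators: a noncommutative algebra perspective.* arXiv:2212.07321.

S. Bonhomme, K. Jochmans and M. Weidner (2024). *A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models.* arXiv:2412.10304.

J. Chown (2016). *Efficient estimation of the error distribution function in heteroskedastic nonparametric regression with missing data.* Statist. Probab. Lett. 117, 31–39.

J. Jin, L. Mackey and V. Syrgkanis (2025). *It's hard to be normal: the impact of noise on structure-agnostic estimation.* arXiv:2507.02275.

S. Kiwitt, E.-R. Nagel and N. Neumeyer (2005). *Empirical likelihood estimators for the error distribution in nonparametric regression models.* Technical report, SFB 475.

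L. Mackey, V. Syrgkanis and I. Zadik (2018). *Orthogonal machine learning: power and limitations.* arXiv:1711.00342.

J. Marcinkiewicz (1939). *Sur une propriété de la loi de Gauss.* Math. Z. 44, 612–618.

N. Neumeyer and I. Van Keilegom (2010). *Estimating the error distribution in nonparametric multiple regression with applications to model testing.* J. Multivariate Anal. 101, 1067–1078.

J. Qin and J. Lawless (1994). *Empirical likelihood and general estimating equations.* Ann. Statist. 22, 300–325.

J. Robins, L. Li, E. Tchetgen and A. van der Vaart (2008). *Higher order influence functions and minimax estimation of nonlinear functionals.* IMS Collections 2, 335–421.

Y. Shen, C. Gao, D. Witten and F. Han (2020). *Optimal estimation of variance in nonparametric regression with random design.* Ann. Statist. 48, 3589–3618.

A. W. van der Vaart (1998). *Asymptotic Statistics.* Cambridge University Press, Cambridge.

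L. Wang, L. D. Brown, T. T. Cai and M. Levine (2008). *Effect of mean on variance function estimation in nonparametric regression.* Ann. Statist. 36, 646–664.

R. P. Waterman and B. G. Lindsay (1996). *Projected score methods for approximating conditional scores.* Biometrika 83, 1–13.
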